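# Truthful Elicitation of a $k$-Level Thinking Hierarchy from $k+2$ Respondents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the answer-prediction paradigm of Kong, Li, Zhang, Huang and Wu, each respondent answers one open question and guesses one answer that somebody else will give. The pairs can expose a sophisticated minority, but only if that minority reports honestly. Can we pay for honest reports when we know neither the correct answer, nor the levels of thinking, nor who is at which level?

We answer this question for risk-neutral respondents, each of whom believes in some thinking hierarchy with her own level on top. These beliefs may be wrong and may conflict, and different levels may share all their answers. We require that, in each believed hierarchy, the levels' answer distributions are linearly independent and every level sometimes predicts itself. We prove three results.

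1. For at most $k$ levels, given a lower bound on a non-degeneracy margin, $k+2$ respondents suffice. A respondent sees random prizes and chooses one of $k$ payment options, and every best response gives her report exactly its honest distribution.
2. This number is optimal for $k\ge3$. With at least $k$ possible answers and a small enough margin bound, no one-round mechanism that scores a respondent against the answers and predictions of only $k$ peers is even approximately truthful.
3. In large crowds, a mechanism with no parameters is asymptotically truthful.

The main tool is a determinant of the peers' reports whose expectation cancels every level except the respondent's own.

## 1 Introduction

A crowd can be confidently wrong. Kong et al. [1] asked how many times a circle turns while it rolls once around a circle of three times its radius. The intuitive answer "3" received 134 votes, and the correct answer "4" received 16. Their remedy is to ask each respondent also to name an answer that other people will give. People who reach "4" can predict "3", while people who stop at "3" cannot predict "4". Their *thinking hierarchy* model turns this asymmetry into a ranking.

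The method needs the 16 to say "4", and it gives them no reason to. A flat fee rewards any report. Paying for agreement rewards "3". Paying for answers that nobody predicts rewards nonsense. Kong et al. leave incentives as a future direction. The closest mechanisms, due to Kong and Schoenebeck [2], must either know the hierarchy or learn it from many questions.

**Key question** Can one payment rule make every level report honestly on a single open question, without knowing the levels? If so, how many respondents does it take?

**Our approach** We would like to compare each respondent with a peer of her own level. We cannot find such a peer, because even unlimited data need not determine the hierarchy (Example 2.12). However, incentives depend only on what the respondent believes, and her beliefs have extra structure. She cannot conceive of higher levels, so she is at the top of the hierarchy she imagines. Her predictions express her beliefs, so *the top level of that hierarchy predicts the crowd correctly*. We call such an imagined hierarchy a *worldview*.

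We construct a statistic with values in $\{-1,0,1\}$ that isolates the top level of a worldview. Every respondent then believes that she is being compared with somebody like herself.

Our results concern *regular* worldviews, in which the answer distributions are linearly independent and each level sometimes predicts itself. Regularity is measured by an explicit positive number, the *margin*.

- **$k+2$ respondents suffice** (Theorem 2.8). Given a lower bound on the margin, a mechanism with random prizes and $k$ payment options is strictly truthful for all worldviews with at most $k$ levels. The number of respondents does not depend on how rare the experts are or how many answers are possible. A variant without options has arbitrarily small error.
- **$k+1$ respondents do not** (Theorem 3.1). Let $k\ge3$, with at least $k$ possible answers. Fix a finite number of options and an error below $1/2$ in total variation. If the margin bound is small enough, no one-round mechanism that sees only the answers and predictions of $k$ peers achieves this error.
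- **Large crowds need no parameters** (Theorem 2.11). One mechanism has error tending to zero for every regular worldview of any depth. For a crowd of fixed size, some restriction like the margin bound is unavoidable (Proposition 3.3).

**Example 1.1 (The circle problem).** Alice believes that 30% of people think as she does, answering "4" with probability $0.8$ and "3" otherwise. She believes that the rest answer "4" with probability $0.1$. A random peer then answers "3" with probability $0.69$, so paying for agreement makes her always say "3".

Take three peers with answer-prediction pairs $(a_i,g_i)$, $i=0,1,2$, and weight agreement with peer 1 by
$$D_2=\mathbb 1[g_1=a_0]\,\mathbb 1[a_2=g_2]-\mathbb 1[g_1=g_2]\,\mathbb 1[a_2=a_0].$$
Alice now expects $0.8c$ for "4" and $0.2c$ for "3", where $c=0.009261$. The lower level has cancelled exactly. A respondent who knows only the lower level expects zero for every answer, so this term does not disturb her.

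### 1.1 Related work

**Peer prediction** Miller, Resnick and Zeckhauser [3] elicit unverifiable signals using a known prior. The Bayesian truth serum [4] and its small-population version [5] do not need to know the prior, but assume that it is common and ask for probability forecasts. Paying for agreement elicits only common knowledge [6], and respondents may prefer to coordinate on cheap signals [7].

Kong and Schoenebeck [2] address cheap signals through a hierarchy of methods. Their single-task mechanism knows that hierarchy and asks for forecasts. Their learning-based mechanism uses many tasks. We use one task, and each peer supplies only two unlabeled answers. We borrow their idea of weights that increase steeply with the level.

**Determinants and the number of samples** Kong [8] introduced unbiased determinant estimates into peer prediction, to obtain dominant truthfulness with finitely many tasks. Our statistic uses the same multilinearity, applied across respondents and for a different purpose. Kong [9] and Aznag et al. [10] study how many tasks such mechanisms need. Like [9], our lower bound starts from the fact that expected payments are polynomials of bounded degree. It concerns peers rather than tasks, and assumes no data processing inequality.

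**Information aggregation with second order information** Prelec, Seung and McCoy [11] and Chen, Mueller-Frank and Pai [12] use predictions to recover a true state in Bayesian models. Like our Lemma 2.10, the latter work solves a linear system in population averages. Kong et al. [1] identify the hierarchy from honest reports when every level has an answer of its own. Our incentive results need no such answers.

**Bounded rationality and random choice** The assumption that nobody imagines a level above her own comes from cognitive hierarchy theory [13]. Allowing belief in one's own level follows [1, 14]. Our random prizes are the classical representation of proportional choice as maximization [15, 16], also known as the Gumbel-max trick.

## 2 Paying for a Thinking Hierarchy

Section 2.1 adds beliefs and payments to the model of [1]. Section 2.2 constructs the determinant. Sections 2.3 and 2.4 give the mechanisms for small and large crowds.

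### 2.1 Worldviews and mechanisms

Let $A$ be a finite set containing all possible answers. Vectors are columns, $\mathbf 1$ is the all-ones vector, and $e_i$ is a unit vector. Distances between distributions are in total variation.

**Definition 2.1 (Thinking hierarchy [1]).** A hierarchy of *depth* $d$ has types $1,\dots,d$, with type 1 on top. Type $t$ has share $p_t>0$ and an *oracle* $w_t$, which is a distribution on $A$. She draws her answer from $w_t$. Independently, she draws her prediction from $q_t=\sum_{t'}P_{t,t'}w_{t'}$, where $P$ is row-stochastic and upper-triangular.

Let $W$ have rows $w_t^\top$, and put $\Lambda=\operatorname{diag}(p)P$. The answer-prediction distribution and the answer distribution are
$$M=\sum_tp_tw_tq_t^\top=W^\top\Lambda W,\qquad m=M\mathbf 1=\sum_tp_tw_t .$$
The hierarchy is *regular* if its oracles are linearly independent and $\Lambda$ has a positive diagonal. The uniqueness proof in [1] uses conditions that imply regularity.

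**Definition 2.2 (Worldview).** A *worldview* is a hierarchy with $P_{1,t}=p_t$ for all $t$, so that $q_1=m$. Its *margin* is
$$c=(d-1)!\;p_1\det(\Lambda)\det(WW^\top).$$
The margin is positive exactly when the worldview is regular.

**Key assumption** Each respondent is risk-neutral and holds a worldview in which she is type 1. She believes that her peers' reports are independent draws from its matrix $M$. Her honest report has distribution $w_1\otimes m$.

We do not assume that any worldview is correct. The assumption amounts to reading the prediction probabilities of [1] as beliefs.

**Claim 2.3.** Every type $t$ of a regular hierarchy has a regular worldview, of no greater depth, whose honest report has distribution $w_t\otimes q_t$.

*Proof.* Keep the types in $S=\{t':P_{t,t'}>0\}$ and give them shares $P_{t,t'}$. Condition each retained row of $P$ on $S$, which is possible because the diagonal is positive. Type $t$ is first in $S$ and her row is unchanged. Both parts of regularity are preserved. ∎

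**Definition 2.4 (Mechanism).** A *mechanism with $N$ peers* shows the respondent a random *ticket*, independent of the peers' reports. She then submits an answer $a$, a prediction $g$, and an *option* from a finite set $B$, which may be a singleton. Her payment depends on her ticket, her submission, and the answer-prediction pairs of $N$ peers.

A *best response* is a possibly randomized rule that maximizes her expected payment for each ticket. The mechanism is *$\varepsilon$-truthful* for a worldview if, under every best response, the distribution of $(a,g)$ is within $\varepsilon$ of $w_1\otimes m$. It is *strictly truthful* if this holds with $\varepsilon=0$.

A mechanism with $N$ peers runs on $N+1$ respondents with independent tickets. The error $\varepsilon$ bounds behavior rather than utility, so a flat fee does not qualify. Tickets are needed because honest reports are random. Without a ticket, some deterministic report is always optimal.

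### 2.2 The determinant filter

Number the peers $0,1,2,\dots$ and write $(a_i,g_i)$ for their reports.

**Definition 2.5 (Filter).** For $j\ge1$, label the rows of a $j\times j$ matrix by $g_1,a_2,\dots,a_j$ and its columns by $a_0,g_2,\dots,g_j$. An entry is 1 if its two labels are equal, and 0 otherwise. Let $D_j$ be the determinant.

If the two lists are orderings of the same $j$ distinct answers, $D_j$ is the sign of the permutation between them. Otherwise $D_j=0$. The filter uses $j+1$ peers and does not look at $a_1$.

**Lemma 2.6 (The filter keeps only the top type).** Under a worldview of depth $d$ and margin $c$, for every $a\in A$,
$$\mathbb E\big[D_j\,\mathbb 1[a_1=a]\big]=\begin{cases}c\,w_1(a)&j=d,\\0&j>d.\end{cases}$$

*Proof.* Condition on the types $t_1,\dots,t_j$ of peers $1,\dots,j$. The $2j$ labels and $a_1$ are then independent. Each term of the Leibniz expansion uses each label once. Hence the conditional expectation is $w_{t_1}(a)\det(UV^\top)$, where
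$$U\text{ has rows }q_{t_1},w_{t_2},\dots,w_{t_j},\qquad V\text{ has rows }m,q_{t_2},\dots,q_{t_j}.$$
All these rows lie in the span of the $d$ oracles, so the determinant vanishes if $j>d$.

Let $j=d$. Since $m=q_1$, the matrix $V$ has two equal rows unless $\{t_2,\dots,t_d\}=\{2,\dots,d\}$. Suppose this equality holds. If $t_1\ge2$, then $q_{t_1}$ lies in the span of $w_2,\dots,w_d$, so $U$ has dependent rows. Thus only $t_1=1$ contributes.

There remain $(d-1)!$ assignments of types, each of probability $p_1\cdots p_d$. Permuting the rows of $U$ and $V$ in the same way gives $V=PW$ and $U=TW$. Here $T$ is the identity matrix with its first row replaced by $p^\top$. Therefore
$$\det(UV^\top)=p_1\det(WW^\top)\det P.$$
Since $\det\Lambda=p_1\cdots p_d\det P$, the total is $c\,w_1(a)$. ∎

### 2.3 Mechanisms with $k+1$ peers

Let $E_a$, $a\in A$, be independent exponential variables of rate 1. A *prize vector* is given by $r_a=(\min_bE_b)/E_a\in(0,1]$.

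**Lemma 2.7 (Prizes).** Let $w$ be a distribution and let $c>0$. Suppose $u\in\mathbb R^A$ satisfies $\|u-cw\|_1\le\varepsilon c$ with $0\le\varepsilon<1$. Then the maximizer of $r_au(a)$ is almost surely unique, and its distribution is within $\varepsilon$ of $w$.

*Proof.* The positive part $u_+$ also satisfies $\|u_+-cw\|_1\le\varepsilon c$, so it is nonzero. The maximizer minimizes $E_a/u(a)$ over the answers with $u(a)>0$. These are independent exponentials with rates $u(a)$, so the maximizer has distribution $u_+/\|u_+\|_1$. Both this vector and $w$ are within $\varepsilon$ of $u_+/c$ in $\ell_1$. Total variation is half the $\ell_1$ distance. ∎

Fix a depth bound $k$ and a number $0<\lambda<1/2$. In both mechanisms below, the ticket consists of two independent prize vectors $r,r'$.

**Filter Mechanism (Default)** The respondent submits $a$, $g$ and an option $j\in\{1,\dots,k\}$. She is paid
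$$\lambda^{k-j}D_j\big(1+r_a\mathbb 1[a_1=a]\big)+r'_g\mathbb 1[a_0=g].$$

**Filter Mechanism (Variant)** The respondent submits only $a$ and $g$. She is paid
$$r_a\mathbb 1[a_1=a]\sum_{j=1}^k\lambda^{k-j}D_j+r'_g\mathbb 1[a_0=g].$$

Both use $k+1$ peers. Their payments lie in $[-2,3]$, so a fixed fee makes them non-negative.

**Theorem 2.8 ($k+2$ respondents suffice).** Consider a regular worldview of depth at most $k$ and margin $c$. If $c>2\lambda$, the default mechanism is strictly truthful. For every $c>0$, the variant is $(2\lambda/c)$-truthful.

*Proof.* Let $d$ be the depth. In both mechanisms the prediction maximizes $r'_gm(g)$. By Lemma 2.7 it has distribution $m$, and it is almost surely determined by $r'$.

Consider the first term of the default payment. By Lemma 2.6, summed over answers where needed, its expectation is $0$ for $j>d$. For $j<d$ it is at most $2\lambda^{k-d+1}$. For $j=d$ it equals
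$$\lambda^{k-d}c\,\big(1+r_aw_1(a)\big)>2\lambda^{k-d+1}.$$
So the respondent chooses $j=d$ and maximizes $r_aw_1(a)$. Her answer has distribution $w_1$. It is almost surely determined by $r$, so it is independent of her prediction.

In the variant, the first term has expectation $\lambda^{k-d}r_au(a)$, where
$$u(a)=cw_1(a)+\sum_{j<d}\lambda^{d-j}\,\mathbb E\big[D_j\mathbb 1[a_1=a]\big].$$
Thus $\|u-cw_1\|_1\le\lambda/(1-\lambda)\le2\lambda$. If $2\lambda<c$, apply Lemma 2.7. Otherwise the claimed bound is trivial. ∎

Combine this theorem with Claim 2.3. For any regular hierarchy of depth at most $k$ and all small $\lambda$, self-interested respondents holding those worldviews generate exactly the distribution $W^\top\Lambda W$ that [1] takes as its input.

One more respondent removes the profit from everyone giving the same cheap answer. Assign each respondent a rival outside her $k+1$ peers. Pay her own default score minus the rival's default score, both computed on those same peers.

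**Corollary 2.9.** This scheme is strictly truthful under the conditions of Theorem 2.8. Under those conditions, a best-responding respondent whose worldview has depth at least 2 expects a positive payment. If everyone instead follows one common rule regardless of type, all expected payments are zero.

*Proof.* She cannot affect the subtracted score, so her best responses are unchanged. She believes that the rival's answer has distribution $m$. This differs from $w_1$ by linear independence, so the rival is not best-responding and has a smaller expected score. Under a common rule, the two scores have the same distribution. ∎

### 2.4 Large crowds

With many peers, a linear system can replace the filter.

**Lemma 2.10 (Closed form).** In a regular worldview, the system $M^\top x=m$ is solvable, and every solution satisfies $Mx=p_1w_1$.

*Proof.* We have $m=W^\top p$ and $\Lambda^\top e_1=p_1p$. Since $W^\top$ is injective and $\Lambda$ is invertible, the system is equivalent to $Wx=e_1/p_1$. This is solvable because $W$ has full row rank. Finally, $\Lambda e_1=p_1^2e_1$, so $Mx=W^\top\Lambda e_1/p_1=p_1w_1$. ∎

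**Large-Crowd Mechanism** Let $\hat M$ be the empirical distribution of the reports of peers $1,\dots,n$. Put
$$\hat m=\hat M\mathbf 1,\qquad \hat x=(\hat M\hat M^\top+n^{-1/2}I)^{-1}\hat M\hat m.$$
Using one further peer, numbered 0, pay
$$r_a\,\hat x(g_0)\,\mathbb 1[a_0=a]+r'_g\mathbb 1[a_0=g].$$

**Theorem 2.11.** For every regular worldview, of any depth, this mechanism is $\varepsilon$-truthful with
$$\varepsilon=\frac{3}{p_1\sigma^2n^{1/4}},$$
where $\sigma$ is the smallest nonzero singular value of $M$. If the mechanism observes $M$ exactly and replaces $\hat x$ by a solution of $M^\top x=m$, it is strictly truthful.

The proof is in Appendix A.1. Here the expected reward for an answer has scale $p_1$, rather than $\lambda^{k-d}c$.

If the top type's worldview is correct, Lemma 2.10 also tells the requester her oracle. Without that extra assumption the oracle may be impossible to learn, although our mechanisms remain truthful.

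**Example 2.12 (The hierarchy need not be learnable).** The worldview with shares $(\frac34,\frac14)$ and oracles $(\frac23,\frac13)$, $(0,1)$ has
$$M=\frac18\begin{bmatrix}2&2\\1&3\end{bmatrix}.$$
The same matrix arises from the regular hierarchy
$$W=\begin{bmatrix}1&0\\1/4&3/4\end{bmatrix},\qquad\Lambda=\begin{bmatrix}1/6&1/6\\0&2/3\end{bmatrix},$$
whose top oracle is different.

## 3 Limits

### 3.1 $k$ peers are not enough

**Theorem 3.1 ($k+2$ respondents are necessary).** Let $|A|\ge k\ge3$. Fix $\varepsilon<1/2$ and a finite option set $B$. There is $\lambda>0$ such that no mechanism with option set $B$ and at most $k$ peers is $\varepsilon$-truthful for all worldviews of depth $k$ and margin greater than $2\lambda$.

The mechanism may know $\lambda$, and its tickets and payments are arbitrary. On the same class of worldviews, Theorem 2.8 gives zero error with $k+1$ peers and $k$ options. So removing one peer raises the best possible error from $0$ to almost $1/2$ or more.

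The proof rests on pairs of worldviews that disagree about the top oracle but that polynomials of degree $k$ rarely separate. A *form* is a homogeneous polynomial in the entries of a $k\times k$ matrix.

**Lemma 3.2 (Confusable worldviews).** Let $k\ge3$ and $0<\kappa<1$. There is a random pair of regular worldviews of depth $k$ on $k$ answers, with matrices $M$ and $M'$, such that:

1. the two top oracles are always at distance at least $1-\kappa$;
2. every nonzero real form $f$ of degree $k$ satisfies $\Pr[f(M)f(M')\le0]\le\kappa$.

We prove the lemma in Appendices A.2–A.4. The idea is as follows. At certain singular matrices, the system $M^\top x=m$ has a line of solutions, and different solutions give different top oracles. We draw both worldviews very near a random matrix of this kind.

A form that often separates the pair must nearly vanish on all such matrices. In degree $k$, the forms that vanish on them are $\det M$ times an affine function of $x$. When the top share $p_1$ is small, $x$ is spread over a region of size $1/p_1$, yet a bounded change in $x$ changes the top oracle almost completely. A fixed affine function rarely changes sign over so short a step.

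*Proof of Theorem 3.1.* By adding ignored peers, assume that there are exactly $k$. Let $n=|A|^2|B|$ be the number of possible submissions. Choose $\kappa$ so small that
$$(1-\kappa)(1-\kappa-2\varepsilon)>n^2\kappa.$$
Take the random pair of Lemma 3.2 on $k$ of the answers. Both margins are positive, so for some $\lambda>0$ both exceed $2\lambda$ with probability at least $1-\kappa$.

Fix a ticket. The expected payment of each submission is a form of degree $k$ in $M$. Let the respondent choose the first optimal submission in a fixed order. If the two worldviews lead to different choices, the difference $f$ of the two corresponding forms is nonzero and satisfies $f(M)f(M')\le0$. By a union bound, this has probability at most $n^2\kappa$. The same bound holds after averaging over the ticket.

Now fix a pair whose margins exceed $2\lambda$. If the mechanism is $\varepsilon$-truthful for both worldviews, their answer distributions are at distance at least $1-\kappa-2\varepsilon$. On a common random ticket, their choices differ with at least that probability. Averaging over the pair contradicts the choice of $\kappa$. ∎

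### 3.2 The assumptions cannot be dropped

**Proposition 3.3.** Let $|A|\ge3$.

1. For $\varepsilon<1/2$, no mechanism with a fixed finite number of peers is $\varepsilon$-truthful for all regular worldviews of depth at most 2.
2. If either condition in the definition of regularity is dropped, no mechanism is strictly truthful for all the resulting worldviews of depth at most 3, even if it observes $M$ exactly.

The proof is in Appendix A.5.

## 4 Discussion

Paying for a thinking hierarchy is easier than learning it. Unlimited honest data may leave the hierarchy undetermined. Yet under our assumptions $k+2$ respondents are enough to make $k$ levels report honestly, and for $k\ge3$ this number cannot be reduced.

The results have limits. The incentives in Theorem 2.8 are strict but can be very small, and we have not determined the best trade-off between their size and the number of peers. Each respondent is certain of one worldview, and thinking has no cost. Honest reporting is a best response to the peers she imagines, and other equilibria can exist. We have not tested the mechanisms on people.

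Theorem 3.1 does not cover $k=2$, mechanisms with several rounds, or mechanisms that read more than an answer and a prediction from each peer. For example, if peers could be relied on to label their own levels on a common scale, one could match respondents by label. Our mechanisms need no such labels, because a respondent's option is never used to find a match for anyone else.

## Appendix A. Proofs

### A.1 Proof of Theorem 2.11

Let $x$ be the solution of $M^\top x=m$ of least Euclidean norm. Then $\|x\|\le1/\sigma$. Since $x$ lies in the range of $M$, we can write $x=Mz$ with $\|z\|\le1/\sigma^2$. Also $\sigma\le1$.

Put $\mu=n^{-1/4}$ and $G=(\hat M\hat M^\top+\mu^2I)^{-1}$. The singular value decomposition gives $\|G\hat M\|\le1/(2\mu)$ and $\|\mu^2G\|\le1$. Summing the variances of the entries gives $\mathbb E\|\hat M-M\|_F\le\mu^2$ and $\mathbb E\|\hat m-m\|\le\mu^2$. We have the identity
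$$\hat x-x=G\hat M(\hat m-\hat M^\top x)-\mu^2G\hat Mz-\mu^2G(M-\hat M)z.$$
Therefore
$$\mathbb E\|\hat x-x\|\le\frac{\mu}{2}\Big(1+\frac1\sigma\Big)+\frac{\mu}{2\sigma^2}+\frac{\mu^2}{\sigma^2}\le\frac{3\mu}{\sigma^2}.$$

Peer 0 is independent of $\hat x$. So the expected payment is $r_au(a)+r'_gm(g)$ with $u=M\,\mathbb E\hat x$. The entries of $M$ are non-negative and sum to one, so Lemma 2.10 gives
$$\|u-p_1w_1\|_1\le\|\mathbb E\hat x-x\|_\infty\le3\mu/\sigma^2.$$
Apply Lemma 2.7 if $\varepsilon<1$; otherwise there is nothing to prove. With an exact solution, $u=p_1w_1$ and the error is zero. ∎

### A.2 The ambiguous matrices

In Appendices A.2–A.4, $k\ge3$. For a $k\times k$ matrix $X$, put $s(X)=\mathbf 1^\top X\mathbf 1$. Define
$$Z=\big\{X\in\mathbb C^{k\times k}:\ s(X)=1,\ \operatorname{rank}[\,X^\top\mid X\mathbf 1\,]<k\big\}.$$
If $W$ is invertible and $W\mathbf 1=\mathbf 1$, then $X\mapsto W^\top XW$ is a bijection of $Z$.

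We use two classical facts about polynomial rings over $\mathbb C$.

- **(F1)** The maximal minors of a $(k-1)\times k$ matrix of indeterminates generate a prime ideal of codimension 2. Its variety is smooth at the matrices of rank $k-2$ [17, §§1–2].
- **(F2)** If the maximal minors of a $k\times(k+1)$ polynomial matrix generate an ideal of codimension 2, then the quotient ring is Cohen–Macaulay [18, Theorem 18.18]. In particular, every associated prime has codimension 2.

**Lemma A.1.** The variety $Z$ is irreducible, and it is smooth at its points of rank $k-1$. If a real form $f$ of degree $k$ vanishes on $Z$, then there is a real affine function $\ell$ such that
$$f(X)=\det(X)\,\ell(X^{-\top}X\mathbf 1)$$
for all invertible $X$.

*Proof.* Let $\mathcal I$ be the ideal generated by the $k+1$ maximal minors of $[X^\top\mid X\mathbf 1]$. We first show that $\mathcal I$ is prime.

Replace $X$ by $C^\top XC$, where $C$ is a fixed invertible matrix with first column $\mathbf 1$. In the new coordinates $e_1$ takes the place of $\mathbf 1$, and the augmented matrix changes by invertible row and column operations. Write
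$$X=\begin{bmatrix}s&u^\top\\v&X_0\end{bmatrix},\qquad[X^\top\mid Xe_1]=\begin{bmatrix}s&v^\top&s\\u&X_0^\top&v\end{bmatrix}.$$
Invert $s$ and pivot on the top left entry. Then $\mathcal I$ becomes the ideal of maximal minors of
$$Y=[\,X_0^\top-uv^\top/s\mid v-u\,].$$
The entries of $(s,v,Y)$ are coordinates on $\{s\ne0\}$. By (F1), the localization of $\mathcal I$ at $s$ is prime of codimension 2. Setting $s=1$ shows that $Z$ is irreducible. If $X\in Z$ has rank $k-1$, then $Y$ has rank $k-2$, which gives smoothness.

Return to the original coordinates and consider a zero $X$ of $\mathcal I$ with $s(X)=0$. Some $z\ne0$ satisfies
$$Xz=0,\qquad z^\top X\mathbf 1=0,\qquad\mathbf 1^\top X\mathbf 1=0.$$
If $z$ is not parallel to $\mathbf 1$, these are $k+2$ independent linear conditions on $X$. The direction of $z$ has $k-1$ parameters, so such matrices form a set of codimension at least 3. If $z$ is parallel to $\mathbf 1$, then $X\mathbf 1=0$, a condition of codimension $k\ge3$.

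Thus $\mathcal I$ has codimension 2, and by (F2) none of its associated primes contains $s$. So $\mathbb C[X]/\mathcal I$ embeds in its localization at $s$, which is a domain. Hence $\mathcal I$ is prime.

If $f$ vanishes on $Z$, homogeneity shows that $sf$ vanishes at every zero of $\mathcal I$. The Nullstellensatz and primeness give $f\in\mathcal I$. Both $f$ and the generators have degree $k$, so $f$ is a linear combination of the generators. Taking real parts makes the coefficients real. By Cramer's rule, the generators are $\det X$ and $\pm\det(X)\,x_i$, where $x=X^{-\top}X\mathbf 1$. ∎

### A.3 From solutions to worldviews

Let $\Gamma_0$ be the upper-triangular matrix indexed by $2,\dots,k$ whose row $t$ is the uniform distribution on $\{\max(t,3),\dots,k\}$. Its $(2,2)$ entry is zero. All its other entries on or above the diagonal are positive.

Let $\mathcal W$ be a compact set of invertible row-stochastic $k\times k$ matrices with positive entries. For $W\in\mathcal W$, a real matrix $X$ and a real vector $\xi$, put
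$$R=X-(X\xi)(X\mathbf 1)^\top,$$
and let $\tilde R$ be the block of $R$ on the indices $2,\dots,k$. Call $(W,X,\xi)$ *$\delta$-admissible* if
$$W^\top X\xi>0\text{ entrywise},\qquad|\xi_t|<\delta\xi_1\ \ (t\ge2),\qquad\Big\|\tilde R-\frac{\Gamma_0}{k-1}\Big\|<\delta.$$
These are open conditions.

**Lemma A.2.** There is $\delta>0$, depending only on $\mathcal W$, with the following property. Suppose that $(W,X,\xi)$ is $\delta$-admissible and
$$s(X)=1,\qquad X^\top\xi=X\mathbf 1,\qquad\det X\ge0.$$
Then $W^\top XW$ is the matrix of a worldview of depth $k$. Its oracles are linearly independent, and its top oracle is proportional to $W^\top X\xi$. It is regular if $\det X>0$, and it depends continuously on $(W,X,\xi)$.

*Proof.* The equations give $\xi^\top X\xi=\xi^\top X\mathbf 1=s(X)=1$. Hence $R\xi=R^\top\xi=0$. Let $C$ be the $(k-1)\times k$ matrix with rows $e_t-(\xi_t/\xi_1)e_1$, $t\ge2$. These rows form a basis of $\xi^\perp$, and $R=C^\top\tilde RC$.

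The trailing principal minors of $\Gamma_0$ of orders $1,\dots,k-2$ are nonzero. So for small $\delta$, elimination from the bottom right corner gives $\tilde R=UL$, with $U$ upper-triangular and $L$ unit lower-triangular. The factors are continuous in $\tilde R$, and $L=I$ at $\Gamma_0/(k-1)$. Put
$$\Gamma=L^{-\top}U,\qquad V=LCW.$$
Then $\Gamma$ is upper-triangular and $W^\top RW=V^\top\Gamma V$.

For small $\delta$, the matrix $V$ is close to the last $k-1$ rows of $W$, so its entries are positive. Likewise, all entries of $\Gamma$ on or above the diagonal are positive, except possibly $\Gamma_{2,2}$. By compactness, one $\delta$ works for all of $\mathcal W$.

Put $M=W^\top XW$, $m=M\mathbf 1$ and $\omega=W^\top X\xi$. Then
$$M=\omega m^\top+V^\top\Gamma V,\qquad m=\omega+V^\top\Gamma V\mathbf 1 .$$
The rows of $V$ are independent and orthogonal to $W^{-1}\xi$, while $\omega^\top W^{-1}\xi=1$. So the matrix $\bar W$ obtained by placing $\omega^\top$ above $V$ is invertible, and
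$$M=\bar W^\top\begin{bmatrix}1&(\Gamma V\mathbf 1)^\top\\0&\Gamma\end{bmatrix}\bar W .$$
Taking determinants shows that $\Gamma_{2,2}$ has the sign of $\det X$. The middle matrix is therefore non-negative and has no zero row.

Rescale the rows of $\bar W$ to sum to one, and absorb the factors into the middle matrix to obtain $\Lambda$. Its row sums are
$$p_1=\mathbf 1^\top\omega,\qquad p_t=(V\mathbf 1)_t(\Gamma V\mathbf 1)_t\quad(t\ge2).$$
They sum to $\mathbf 1^\top m=1$, and $\Lambda_{1,t}=p_1p_t$ for all $t$. This is the required worldview. ∎

### A.4 Proof of Lemma 3.2

**Step 1: random oracles.** Choose a small closed ball $\mathcal W$ in the affine space $\{W:W\mathbf 1=\mathbf 1\}$. We take it so that every member is invertible, has positive entries, and has its $t$th row within distance $\kappa/4$ of $e_t$. Draw $W$ uniformly from $\mathcal W$, and let $\delta$ be given by Lemma A.2.

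Inversion is a diffeomorphism on the invertible part of this affine space. So $\zeta=W^{-1}e_1$ has a bounded, compactly supported density on $\mathbb R^k$. Hence there is a constant $K$, depending only on $\mathcal W$, such that $\|W^{-1}\|\le K$ and
$$\Pr\big[|\alpha+\beta^\top\zeta|\le\rho\big]\le K\rho\qquad\text{for all }\alpha\in\mathbb R,\ \|\beta\|=1,\ \rho>0.\tag{1}$$

**Step 2: one ambiguous matrix.** For a small number $p>0$, put $h=(1-p)/(k-1)$ and
$$\pi=(p,h,\dots,h)^\top,\qquad X_*=p\,e_1\pi^\top+h\begin{bmatrix}0&0\\0&\Gamma_0\end{bmatrix},\qquad\xi_\theta=\frac{e_1}{p}+\theta(e_3-e_2).$$
Rows 2 and 3 of $X_*$ are equal, and $X_*$ has rank $k-1$. For every $\theta$,
$$X_*^\top\xi_\theta=\pi=X_*\mathbf 1,\qquad X_*\xi_\theta=p\,e_1+\frac{\theta h}{k-2}(e_2+e_3).$$
Thus $X_*\in Z$. For $\theta\ge0$, the corresponding block $\tilde R$ is $\Gamma_0/(k-1)+O(p+\theta)$.

Fix a small $\tau\in(0,1/2]$. Then, for all small $p$ and all $W\in\mathcal W$, the triples $(W,X_*,\xi_0)$ and $(W,X_*,\xi_\tau)$ are $\delta$-admissible. The top oracle of the first is row 1 of $W$. As $p\to0$, the top oracle of the second tends uniformly to the average of rows 2 and 3.

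Fix $p$ so small that these two oracles are at distance greater than $1-\kappa$ and
$$K(\sqrt p+Kp)+8K\sqrt p<\kappa.\tag{2}$$

**Step 3: a random ambiguous matrix.** By Lemma A.1, $X_*$ is a smooth real point of $Z$. Near $X_*$, the variety therefore has a holomorphic chart that takes real parameters to real matrices. Independently of $W$, draw $X$ by choosing its parameter uniformly from a small closed real ball.

A polynomial that vanishes at $X$ with positive probability vanishes on the chart, by analyticity. Since $Z$ is irreducible, it then vanishes on all of $Z$.

If the ball is small, every such $X$ has rank $k-1$. The solutions of $X^\top\xi=X\mathbf 1$ then form a line that varies continuously with $X$. Let $\xi$ and $\xi'$ be the points of this line nearest to $\xi_0$ and $\xi_\tau$. Shrink the ball so that, for all outcomes:

- both $(W,X,\xi)$ and $(W,X,\xi')$ are $\delta$-admissible;
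- their top oracles are at distance greater than $1-\kappa$;
- $\|\xi-e_1/p\|\le1$ and $\|\xi'-e_1/p\|\le1$.

**Step 4: making the worldviews regular.** Let $z$ span $\ker X$ and let $y$ span $\ker X^\top$. The adjugate $\operatorname{adj}X$ is a nonzero multiple of $zy^\top$. Let $u$ be the projection of $y$ onto $\xi^\perp$, and let $v$ be the projection of $z$ onto $\mathbf 1^\perp$. Both are nonzero because $X^\top\xi=X\mathbf 1\ne0$. So we can define
$$\Delta=\frac{uv^\top}{v^\top(\operatorname{adj}X)u}.$$
This matrix is continuous in $X$ and satisfies
$$\Delta\mathbf 1=0,\qquad\Delta^\top\xi=0,\qquad\det(X+\eta\Delta)=\eta.$$
Define $\Delta'$ from $\xi'$ in the same way. Draw $\gamma$ uniformly from $[1,2]$, independently of $(W,X)$, and put
$$M_\eta=W^\top(X+\eta\gamma\Delta)W,\qquad M'_\eta=W^\top(X+\eta\gamma\Delta')W.$$

By compactness and Lemma A.2, for all small $\eta>0$ these are the matrices of regular worldviews satisfying part 1 of the lemma. Both have determinant $\eta\gamma\det(W)^2$, and both tend to $M_0=W^\top XW$ as $\eta\to0$. Their solutions of $M^\top x=M\mathbf 1$ are $x=W^{-1}\xi$ and $x'=W^{-1}\xi'$, respectively.

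**Step 5: forms rarely separate the pair.** Suppose that part 2 fails for every small $\eta$. Then there are $\eta_n\to0$ and nonzero forms $f_n$ of degree $k$ with
$$\Pr[f_n(M_{\eta_n})f_n(M'_{\eta_n})\le0]>\kappa.$$
In the space of real forms of degree $k$, fix a complement $\mathcal C$ to the forms that vanish on $Z$. By Lemma A.1, on invertible matrices,
$$f_n(M)=\varphi_n(M)+\det(M)\,\ell_n(M^{-\top}M\mathbf 1),$$
with $\varphi_n\in\mathcal C$ and $\ell_n$ affine.

Scale $f_n$ so that $\|\varphi_n\|+\eta_n\|\ell_n\|=1$, using any fixed norms on coefficients. Along a subsequence, $(\varphi_n,\eta_n\ell_n)$ converges to a nonzero pair $(\varphi,\ell)$. The values $f_n(M_{\eta_n})$ and $f_n(M'_{\eta_n})$ then converge, for every outcome, to
$$F=\varphi(M_0)+\gamma\det(W)^2\ell(x),\qquad F'=\varphi(M_0)+\gamma\det(W)^2\ell(x').$$
The reverse Fatou lemma gives $\Pr[FF'\le0]\ge\kappa$. We contradict this in three cases.

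*Case 1: $\ell=0$.* Then $\varphi\ne0$, so $\varphi$ does not vanish identically on $Z$. For each fixed $W$, neither does $X\mapsto\varphi(W^\top XW)$. By Step 3, $F=F'\ne0$ almost surely.

*Case 2: $\ell$ is a nonzero constant.* Again $F=F'$. Given $(W,X)$, this quantity vanishes for at most one value of $\gamma$.

*Case 3: $\ell$ is not constant.* Rescale $(\varphi,\ell)$ so that $\ell(x)=\alpha+\beta^\top x$ with $\|\beta\|=1$. Step 3 gives
$$|\ell(x)-\ell(x')|\le2K,\qquad|\ell(x)-\alpha-\beta^\top\zeta/p|\le K.$$
By (1),
$$\Pr\big[|\ell(x)|\le p^{-1/2}\big]\le K(\sqrt p+Kp).$$
If $FF'\le0$, then $|F|\le|F-F'|\le4K\det(W)^2$. Given $(W,X)$ with $|\ell(x)|>p^{-1/2}$, this confines $\gamma$ to an interval of length at most $8K\sqrt p$. Hence $\Pr[FF'\le0]<\kappa$ by (2).

All three cases are impossible, so part 2 holds for some small $\eta$. ∎

### A.5 Proof of Proposition 3.3

For part 1, let $H_0$ be the worldview of depth 1 with oracle $e_2$. Let $H_p$ have oracles $e_1,e_2$ and shares $p,1-p$. These worldviews are regular, and the matrix of $H_p$ tends to that of $H_0$ as $p\to0$.

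For each ticket there are finitely many submissions, and their expected payments are continuous in $M$. So for all small $p$, depending on the ticket, every optimal submission under $H_p$ is optimal under $H_0$. The two worldviews therefore have best responses that agree with probability tending to 1. Their top oracles are at distance 1, so $\varepsilon$-truthfulness forces $2\varepsilon\ge1$.

For part 2, worldviews with the same $M$ have the same best responses. It is enough to find such a pair with different top oracles.

If dependent oracles are allowed, take shares $(\frac12,\frac14,\frac14)$ and oracles $(\frac12,\frac12)$, $(1,0)$, $(0,1)$. Let type 2 predict types 2 and 3 with equal probability. This worldview has a positive diagonal and the same matrix as the worldview of Example 2.12, but a different top oracle.

If a zero diagonal entry is allowed, take $k=3$ and apply Lemma A.2 to the two triples in Step 2 of Appendix A.4. Both resulting worldviews have independent oracles and matrix $W^\top X_*W$, and their top oracles differ. ∎
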